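\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lyap}{\mathsf{L}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A short convergence proof for polarized\\consensus-based optimization at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we give a short proof of a theorem of Bungert, Roith, and Wacker: for strongly convex objectives and small noise, the zero temperature mean-field dynamics of polarized consensus-based optimization (CBO) concentrate at the minimizer in the Wasserstein-2 distance.
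The original argument differentiates the proximal operator twice and then appeals to compactness.
We estimate the Wasserstein distance directly, using one monotonicity inequality to control both drift and diffusion.
The proof covers every weak solution, gives an explicit exponential rate, and needs no differentiability of the objective.
It works for all noise levels $\sigma$ with $d\sigma^2<2$, where $d$ is the dimension, and the constant $2$ cannot be increased.
\end{abstract}

\section{Introduction}

Consensus-based optimization (CBO) minimizes a function $V:\R^d\to\R$ by letting noisy particles drift towards an average of their positions that favors small values of $V$.
The method goes back to \cite{pinnau}, and the long-time analysis of its mean-field equation began in \cite{carrillo18}.
In \cite{fkr} global convergence was obtained by following the squared Wasserstein-2 distance to the Dirac measure at the minimizer.

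To detect several minimizers in one run, Bungert, Roith, and Wacker \cite{brw} introduced polarized CBO, in which each particle has its own local average.
At zero temperature the average seen from $x$ becomes a proximal point $p(x)$ of $V$.
Their main theorem \cite[Theorem~2.5]{brw} states that the resulting mean-field law $\rho_t$ converges to the Dirac measure at the minimizer $x^\ast$, provided that $V$ is strongly convex, obeys certain bounds on its second and third derivatives, and the noise is small.
Their proof, the only one we know of, has two parts.
The first establishes decay of $\int\abs{x-p(x)}^2\dd\rho_t$.
It requires the Laplacian of $\abs{x-p(x)}^2$, hence second derivatives of $p$ and third derivatives of $V$.
The second extracts a limit of $\rho_t$ by pushing measures and couplings forward under $p$ and $p^{-1}$.

Several related models have been analyzed through the distance to the minimizers.
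In \cite{fs} this was done at positive temperature and on finite time intervals, for a modification of polarized CBO with adaptive weights.
Closest to our argument is \cite[Proposition~2]{bdp}, where the contraction property of $p$ is used to bound $\abs{y_t-x^\ast}^2$ along perturbations of the ordinary differential equation $\dot y=p(y)-y$.
Our estimate of the drift is the same as theirs.
Stochastic equations with cocoercive drift, of which $x-p(x)$ is an example, were treated in \cite{mfa} for bounded diffusion coefficients.
The coefficient $\sigma\abs{x-p(x)}$ of polarized CBO is unbounded.

The idea of this note is to return to the functional $\int\abs{x-x^\ast}^2\dd\rho_t$ of \cite{fkr}, which was set aside in \cite{brw} with a view to multiple minimizers.
Its integrand has constant Laplacian, so the noise contributes only $d\sigma^2\abs{x-p(x)}^2$, while the drift removes at least $2\abs{x-p(x)}^2$.
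Thus $p$ is never differentiated.
Since the functional is the squared distance we wish to estimate, no compactness is needed either.

The tools are classical, and our contribution is to observe that they suffice.
The two inequalities we use for $p$ belong to standard convex analysis \cite{bc}.
Quadratic Lyapunov functions are the usual route to mean-square stability \cite{khasminskii}, and noise proportional to the drift is absorbed in a similar way for stochastic gradient descent in \cite{slr}.
Concave truncation of an unbounded test function is a standard device for Fokker--Planck equations, see \cite[Chapter~7]{bkrs}.
We prove the two inequalities and carry out the truncation below.

\paragraph{Main contributions}
The note is organized around the following results.
\begin{itemize}
\item Section~\ref{ss:analysis}: We prove \cite[Theorem~2.5]{brw} with an exponential rate and with strong convexity as the only assumption on $V$ (Theorem~\ref{thm:main}). No result of \cite{brw} is used.
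\item Section~\ref{sec:examples}: We show that the noise threshold cannot be raised, find the best threshold under an upper bound on the Hessian, and treat coordinate-wise noise. The proof of the theorem does not depend on this section.
\end{itemize}

\section{Model and analysis}

In this section we first recall the equation and the statement from \cite{brw}, and then give the proof.
We fix $\kappa,\mu>0$, $\sigma\geq0$, and a $\mu$-strongly convex objective $V:\R^d\to\R$, meaning that $V-\frac\mu2\abs{\cdot}^2$ is convex.
Its unique minimizer is denoted by $x^\ast$.

\subsection{Polarized consensus-based optimization at zero temperature}\label{ss:model}

In polarized CBO with inverse temperature $\beta$ and a Gaussian kernel of variance $\kappa^2/\beta$, a particle at $x$ averages the particle positions $y$ with the weights $\exp\big(-\beta(V(y)+\abs{x-y}^2/(2\kappa^2))\big)$.
The model for $\beta=\infty$ replaces this average by the proximal point
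\begin{align*}
p(x):=\argmin_{y\in\R^d}\left\{V(y)+\frac{\abs{x-y}^2}{2\kappa^2}\right\}.
\end{align*}
With $b(x):=x-p(x)$, its Fokker--Planck equation reads
\begin{align}\label{eq:FP}
\boxed{\partial_t\rho_t=\Div(\rho_t\,b)+\frac{\sigma^2}{2}\Delta\big(\rho_t\abs{b}^2\big).}
\end{align}
We take from convex analysis \cite{bc} only that $p$ is well defined and continuous, that the optimality conditions
\begin{align}\label{eq:optimality}
b(x)\in\kappa^2\partial V(p(x)),\qquad 0\in\partial V(x^\ast)
\end{align}
hold, and that the subdifferential is strongly monotone:
\begin{align}\label{eq:monotone}
(\xi-\eta)\cdot(y-z)\geq\mu\abs{y-z}^2\qquad\text{for }\xi\in\partial V(y),\ \eta\in\partial V(z).
\end{align}
For the smooth objectives of \cite{brw} one may read $\nabla V$ for $\partial V$.

As in \cite{brw}, a \emph{weak solution} of \eqref{eq:FP} is a weakly continuous curve $(\rho_t)_{t\geq0}$ of probability measures on $\R^d$ satisfying
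\begin{align}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int\phi\dd\rho_t
=\int\Big(-b\cdot\nabla\phi+\frac{\sigma^2}{2}\abs{b}^2\Delta\phi\Big)\dd\rho_t
\qquad\text{for all }\phi\in C_c^\infty(\R^d).
\end{align}
The right-hand side is continuous in $t$, so \eqref{eq:weak} can be integrated in time.
We do not assume that the measures $\rho_t$ have finite moments.
The Lyapunov function of \cite{brw} and the squared Wasserstein-2 distance to $\delta_{x^\ast}$ are
\begin{align*}
\Lyap[\rho]:=\frac12\int\abs{b}^2\dd\rho,
\qquad
W_2^2(\rho,\delta_{x^\ast})=\int\abs{x-x^\ast}^2\dd\rho(x),
\end{align*}
both with values in $[0,\infty]$.

In \cite[Theorem~2.5]{brw} it is assumed that $V\in C^2(\R^d)$ with $\mu\mathbb I\preccurlyeq D^2V\preccurlyeq L\mathbb I$ and, if $\sigma>0$, that $V\in C^3(\R^d)$ with $\sup\abs{\nabla V}\abs{D^3V}<\infty$.
The conclusion is that, for some $C_1>0$ and all $\sigma<C_1$, weak solutions satisfy $W_2(\rho_t,\delta_{x^\ast})\to0$.
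The hypothesis on the initial datum is printed as $\Lyap[\rho_0]=0$.
This would force $\rho_0=\delta_{x^\ast}$, and the argument given there uses only $\Lyap[\rho_0]<\infty$.
We work under the latter, weaker hypothesis.

\subsection{Mean-field analysis}\label{ss:analysis}

After a translation we may assume from now on that $x^\ast=0$.
We set
\begin{align*}
\theta:=\frac{\kappa^2\mu}{1+\kappa^2\mu}\in(0,1)
\end{align*}
and begin with two lower bounds for $x\cdot b(x)$.
The first will absorb the noise and the second will give the rate.

\begin{proposition}[Bounds on the drift]\label{prop:drift}
For all $x\in\R^d$ one has
\begin{align*}
x\cdot b(x)\geq\abs{b(x)}^2
\qquad\text{and}\qquad
x\cdot b(x)\geq\theta\abs{x}^2.
\end{align*}
\end{proposition}

\begin{proof}
Write $p=p(x)$ and $b=b(x)$, so that $x=p+b$.
By \eqref{eq:optimality} and \eqref{eq:monotone},
\begin{align*}
b\cdot p\geq\kappa^2\mu\abs{p}^2.
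\end{align*}
Adding $\abs b^2$ to both sides gives the first claim.
Adding $\abs p^2$ instead gives $(1+\kappa^2\mu)\abs p^2\leq x\cdot p\leq\abs x\abs p$.
Hence $\abs p\leq(1-\theta)\abs x$ and $x\cdot b=\abs x^2-x\cdot p\geq\theta\abs x^2$.
\end{proof}

It remains to test the equation with $\abs x^2$.
We truncate by a concave function of $\abs x^2$, so that the only extra term has a favorable sign.

\begin{theorem}[Exponential convergence]\label{thm:main}
Let $V$ be $\mu$-strongly convex, let $d\sigma^2<2$, and put $\lambda:=(2-d\sigma^2)\theta$.
Then every weak solution of \eqref{eq:FP} with $\Lyap[\rho_0]<\infty$ satisfies
\begin{align}\label{eq:main}
W_2^2(\rho_t,\delta_{x^\ast})
\leq e^{-\lambda t}\,W_2^2(\rho_0,\delta_{x^\ast})
\leq\frac{2}{\theta^2}\,e^{-\lambda t}\,\Lyap[\rho_0]
\qquad\text{for all }t\geq0.
\end{align}
In particular, $W_2(\rho_t,\delta_{x^\ast})\to0$ as $t\to\infty$.
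\end{theorem}

\begin{proof}
Let $m(t):=\int\abs x^2\dd\rho_t$.
Proposition~\ref{prop:drift} and the Cauchy--Schwarz inequality give $\theta\abs x\leq\abs{b(x)}$.
Thus $m(0)\leq2\theta^{-2}\Lyap[\rho_0]<\infty$, which is the second inequality in \eqref{eq:main}.

Fix a smooth non-increasing $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, and let
\begin{align*}
\chi_n(x):=\chi\big(\abs x^2/n\big),
\qquad
\phi_n(x):=\int_0^{\abs x^2}\chi(r/n)\dd r.
\end{align*}
As $n\to\infty$, these non-negative functions increase to $1$ and $\abs x^2$, respectively.
Each $\phi_n$ is a constant plus a function in $C_c^\infty(\R^d)$, so it is admissible in \eqref{eq:weak} because $\rho_t$ has mass one.
Moreover,
\begin{align*}
\nabla\phi_n=2\chi_n\,x,
\qquad
\Delta\phi_n=2d\chi_n+\frac{4\abs x^2}{n}\chi'\big(\abs x^2/n\big)\leq2d\chi_n.
\end{align*}
By Proposition~\ref{prop:drift} we have $2x\cdot b-d\sigma^2\abs b^2\geq(2-d\sigma^2)\,x\cdot b\geq\lambda\abs x^2$, and therefore
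\begin{align}\label{eq:decay}
\frac{\mathrm d}{\mathrm dt}\int\phi_n\dd\rho_t
\leq-\int\chi_n\big(2x\cdot b-d\sigma^2\abs b^2\big)\dd\rho_t
\leq-\lambda\int\chi_n\abs x^2\dd\rho_t.
\end{align}
Integrating in time and letting $n\to\infty$, we obtain by monotone convergence
\begin{align*}
m(t)+\lambda\int_s^t m(\tau)\dd\tau\leq m(s)\qquad\text{for }0\leq s\leq t.
\end{align*}
So $m$ is non-increasing, and the same inequality then yields $(1+\lambda(t-s))\,m(t)\leq m(s)$.
Applied on $k$ consecutive intervals of length $t/k$, this gives $m(t)\leq(1+\lambda t/k)^{-k}m(0)$.
Letting $k\to\infty$ proves the first inequality in \eqref{eq:main}.
\end{proof}

Since $D^2V\succcurlyeq\mu\mathbb I$ implies $\mu$-strong convexity, Theorem~\ref{thm:main} contains \cite[Theorem~2.5]{brw} with $C_1=\sqrt{2/d}$.
No noise level is lost: the proof in \cite{brw} requires $C\sigma^2<2\theta$ for a constant $C\geq d$, and this implies $d\sigma^2<2$.
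Proposition~\ref{prop:drift} also gives $\abs{b(x)}\leq\abs x$, so exponential decay of $\Lyap$ follows from \eqref{eq:main} in the form $\Lyap[\rho_t]\leq\theta^{-2}e^{-\lambda t}\Lyap[\rho_0]$.

The direct argument also avoids a gap.
In the proof of \cite[Proposition~2.4]{brw}, a $W_2$-convergent subsequence is inferred from bounded second moments, and the measures $(1-n^{-2})\delta_0+n^{-2}\delta_{ne_1}$ show that such a bound is not enough.
The inequality $\theta\abs x\leq\abs{b(x)}$ could replace that step within the original proof, but the estimate of the second derivatives of $p$ would then still be needed.

\section{Examples and variants}\label{sec:examples}

In this section we examine the constants in Theorem~\ref{thm:main}.
For $a>0$ we write $\theta_a:=\kappa^2a/(1+\kappa^2a)$, so that $\theta=\theta_\mu$.

\subsection{Quadratic objectives}

For $V(x)=\frac a2\abs x^2$ one has $b(x)=\theta_ax$.
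The stochastic differential equation
\begin{align*}
\mathrm dX_t=-\theta_aX_t\dd t+\sigma\theta_a\abs{X_t}\dd B_t,\qquad X_0=x_0\in\R^d\setminus\{0\},
\end{align*}
driven by a $d$-dimensional Brownian motion $B$, has Lipschitz coefficients.
It therefore has a solution whose moments of all orders are locally bounded in time.
By It\^o's formula, the law $\rho_t$ of $X_t$ is a weak solution of \eqref{eq:FP} and
\begin{align}\label{eq:quadratic}
W_2^2(\rho_t,\delta_0)=\exp\big(-(2-d\sigma^2\theta_a)\,\theta_a t\big)\abs{x_0}^2.
\end{align}
For $\sigma=0$ and $a=\mu$, both inequalities in \eqref{eq:main} are equalities.
If $d\sigma^2>2$, then \eqref{eq:quadratic} diverges for all sufficiently large $a\geq\mu$, because $\theta_a\to1$ as $a\to\infty$.
Hence the constant $2$ in the condition $d\sigma^2<2$ cannot be increased.

\subsection{Objectives with bounded Hessian}

Suppose that $V\in C^2(\R^d)$ and $\mu\mathbb I\preccurlyeq D^2V\preccurlyeq L\mathbb I$.
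Then $b=Hp$ with the symmetric matrix $H:=\kappa^2\int_0^1D^2V(sp)\dd s$.
From $0\preccurlyeq H\preccurlyeq\kappa^2L\mathbb I$ we get
\begin{align*}
\abs b^2\leq\kappa^2L\,b\cdot p=\kappa^2L\big(x\cdot b-\abs b^2\big),
\qquad\text{that is,}\qquad
\abs b^2\leq\theta_L\,x\cdot b.
\end{align*}
Using this in \eqref{eq:decay} proves \eqref{eq:main} whenever $d\sigma^2\theta_L<2$, with $\lambda=(2-d\sigma^2\theta_L)\theta$.
If $d\sigma^2\theta_L\geq2$, convergence fails by \eqref{eq:quadratic} with $a=L$.
So $\sqrt{2/(d\theta_L)}$ is the largest constant $C_1$ in \cite[Theorem~2.5]{brw} that depends only on $d$, $\kappa$, $\mu$, and $L$.

\subsection{Coordinate-wise noise}

For the noise model of \cite{carrillo21}, the term $\abs b^2\Delta\phi$ in \eqref{eq:weak} becomes $\sum_{i=1}^db_i^2\,\partial_i^2\phi$.
Since $\partial_i^2\phi_n\leq2\chi_n$ for each $i$, this sum is at most $2\chi_n\abs b^2$ for $\phi=\phi_n$.
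The same proof then gives \eqref{eq:main} for $\sigma^2<2$ with $\lambda=(2-\sigma^2)\theta$, in every dimension.

\section{Conclusion and outlook}

For strongly convex objectives, convergence of polarized CBO at zero temperature follows from the monotonicity of $\partial V$ and one second moment estimate.
The argument is centered at a single minimizer and uses the exact proximal point.
Like the theorem it reproves, it does not address finite $\beta$ or several isolated minimizers.
For those questions the functional $\Lyap$ of \cite{brw} and the distance to the set of minimizers used in \cite{fs} remain natural candidates.

\end{document}
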